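# On the Size of Greedy Cost Structures for Assignment and Lattice Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Assignment and shortest path problems turn into matroid base problems if suitable edges are required to have equal costs. Turner, Ehrgott and Hamacher described two such cost structures, each with linearly many free cost parameters, and used them to solve problems with universal (ordered weighted) objectives greedily. We ask how many free parameters a structure of this kind can have.

For the assignment problem in the complete bipartite graph $K_{n,n}$, we prove that the maximum is $(1+o(1))\,n^2/\ln n$. The order $n^2/\log n$ remains best possible if we drop the matroid and only require that, for all costs respecting the structure, one assignment is optimal for all non-negative weight vectors. Lattice graphs behave differently. If their paths have length $\ell$, the number of parameters is $O(\ell\log\ell)$ in the matroid case and $O(\ell\log^3\ell)$ under the weaker requirement, and rectangular lattice graphs admit $2\ell-1$ parameters.

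**Keywords** Combinatorial optimization · Matroids · Universal objective function · Greedy algorithm · Assignment problem · Lattice graphs · Submodular functions

**Mathematics Subject Classification** 05B35 · 05C38 · 05C70 · 05D40 · 90C27

## 1 Introduction

By a theorem of Gale [7], a minimum-cost base of a matroid is optimal in each component of its sorted cost vector. Consider, more generally, a family $\mathcal F$ of $r$-element subsets of a finite set $E$ with costs $c(e)\in\mathbb R$. The *universal problem* with weight vector $\lambda\in\mathbb R^r$ is

$$\min_{F\in\mathcal F}\ f_\lambda(F):=\sum_{i=1}^r\lambda_i\,c_{(i)}(F), \tag{1}$$

where $c_{(i)}(F)$ is the $i$th largest cost in $F$. If $\mathcal F$ is the family of bases of a matroid, a single run of the greedy algorithm solves (1) for all $\lambda\ge0$.

Assignments and paths do not have this property. Already for the cost matrix $\left(\begin{smallmatrix}0&2\\2&3\end{smallmatrix}\right)$, the sum and the bottleneck objective have different optimal assignments. Turner, Ehrgott and Hamacher [13, Section 7] observed that the property is restored by suitable equalities among the costs. For bipartite matchings, all edges at a vertex of one side get the same cost. For paths in lattice graphs, the vertical edges get a *diagonal cost structure*.

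Our aim is to find out how few equalities suffice or, equivalently, how many costs may remain free. The structure of [13] leaves $n$ of the $n^2$ costs of an assignment problem free. We show that about $n^2/\ln n$ can be left free, and no more. For lattice graphs, we show that no comparable gain is possible. The paper proceeds as follows.

In Section 2, we define matroid cost structures and the wider class of universal cost structures, and relate them to earlier work.

Section 3 determines the maximum size of a matroid cost structure on $K_{n,n}$ up to a factor $1+o(1)$. In Section 4, we prove that universal cost structures on $K_{n,n}$ can be larger by at most a constant factor.

In Section 5, we determine the maximum size of both kinds of structures on rectangular lattice graphs up to logarithmic factors. The upper bounds hold for all lattice graphs. Section 6 lists what remains open, and the appendix collects the standard facts we use.

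## 2 Cost Structures

Throughout, every element of $E$ belongs to some feasible solution $F\in\mathcal F$.

**Definition 1** A *cost structure* is a partition $\mathcal P$ of $E$ into non-empty *classes*. Its *size* is the number $|\mathcal P|$ of classes. Costs are *compatible* with $\mathcal P$ if they are constant on each class.

**Definition 2** A cost structure $\mathcal P$ is

- a *matroid cost structure* if each $F\in\mathcal F$ has at most one element in each class, and the sets $\{C\in\mathcal P: C\cap F\ne\emptyset\}$, $F\in\mathcal F$, are the bases of a matroid on $\mathcal P$;
- *universal* if, for all compatible costs, some $F^*\in\mathcal F$ solves (1) for all $\lambda\ge0$ simultaneously.

Under a matroid cost structure, (1) is a universal matroid base problem in the sense of [13]. Maximization problems need no separate treatment, since we may negate the costs and reverse $\lambda$.

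For $S\subseteq\mathcal P$, let $E(S)$ be the union of the classes in $S$. The *rank* of $S$ is

$$\rho(S):=\max_{F\in\mathcal F}|F\cap E(S)|.$$

This function is monotone, and each class has rank at least one. We write $S+C$ and $S-C$ for adding and removing a class, and set $\rho(C\mid S):=\rho(S+C)-\rho(S)$.

**Lemma 1** *Let $\mathcal P$ be a universal cost structure.*

*(a) For compatible costs, every solution of minimum total cost solves (1) for all $\lambda\ge0$.*

*(b) For every chain $S_1\subseteq\dots\subseteq S_q\subseteq\mathcal P$, some $F\in\mathcal F$ satisfies $|F\cap E(S_i)|=\rho(S_i)$ for all $i$.*

*(c) The function $\rho$ is submodular.*

*Moreover, the matroid cost structures are exactly the universal cost structures in which each $F\in\mathcal F$ has at most one element in each class.*

*Proof* Taking unit vectors for $\lambda$, we see that the sorted cost vector of $F^*$ is component-wise smallest. A solution of minimum total cost must therefore have the same sorted cost vector, which gives (a).

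For (b), let class $C$ have cost $\min\{i:C\in S_i\}$, or $q+1$ if $C\notin S_q$. For each $i$, the solution $F^*$ has the largest possible number of elements of cost at most $i$.

For (c), apply (b) to $S\cap T\subseteq S\cup T$. This yields $F$ with

$$\rho(S\cap T)+\rho(S\cup T)=|F\cap E(S)|+|F\cap E(T)|\le\rho(S)+\rho(T).$$

If, in addition, no solution uses a class twice, then $\rho(S)\le|S|$, so $\rho$ is the rank function of a matroid. Its bases are the sets $S$ with $|S|=\rho(S)=r$, which are the class sets of the feasible solutions. Conversely, matroid cost structures are universal by Gale's theorem. □

Part (a) extends the conclusion of [13, Corollaries 2 and 4] to all universal cost structures: any algorithm for the sum objective solves the universal problem with non-negative weights.

The two structures of [13] are matroid cost structures. They rest on the transversal matroids of Edmonds and Fulkerson [5] and the lattice path matroids of Bonin, de Mier and Noy [2]. We know of no earlier upper bound on the size of such structures, and of no superlinear construction for $K_{n,n}$. Table 1 compares our results with [13].

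**Table 1** Sizes of cost structures

| Graph | Structure in [13] | Lower bound (matroid) | Upper bound (matroid) | Upper bound (universal) |
|---|---|---|---|---|
| $K_{n,n}$ | $n$ | $(1-o(1))\frac{n^2}{\ln n}$ | $(1+o(1))\frac{n^2}{\ln n}$ | $O\big(\frac{n^2}{\log n}\big)$ |
| $m_1\times m_2$ lattice, $\ell=m_1+m_2$ | $\ell+\max\{m_1,m_2\}$ | $2\ell-1$ | $O(\ell\log\ell)$ | $O(\ell\log^3\ell)$ |

Other approaches to greedy solvability restrict the costs by inequalities, as in the theory of Monge matrices (see Burkard et al. [3]), or represent matchings by several matroids (see Fekete et al. [6]). If vertices are partitioned instead of edges, the sets of classes that a matching can cover always form a matroid (see Cohen et al. [4]), so our question does not arise.

## 3 Matroid Cost Structures for Assignment Problems

In this section and the next, $\mathcal F$ is the set of perfect matchings of $K_{n,n}$. We call the vertices of the two sides *rows* and *columns*. Every matching extends to a perfect one, so König's theorem gives

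$$\rho(S)=\min\{|X|: X\text{ is a vertex cover of }E(S)\},\qquad |E(S)|\le n\,\rho(S). \tag{2}$$

### 3.1 A Construction

Suppose that each class lies within a row, so that it can be identified with a set of columns. If every choice of one class per row has a system of distinct representatives, we have a matroid cost structure. Its matroid is the partition matroid whose parts are the rows.

*Example 1* The pattern

$$\begin{pmatrix}c_1&c_2&c_3&c_4\\c_5&c_5&c_6&c_6\\c_7&c_8&c_7&c_8\\c_9&c_9&c_9&c_9\end{pmatrix}$$

is a matroid cost structure of size nine. Indeed, a class of the second row and a class of the third row always occupy three columns together, and Hall's condition follows.

As in the example, the classes of our construction grow from row to row. We verify Hall's condition by the union bound familiar from random expanders (see Pinsker [12]).

**Theorem 1** *The graph $K_{n,n}$ has a matroid cost structure of size at least $(1-o(1))\,n^2/\ln n$.*

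*Proof* Fix $0<\varepsilon<1/2$, let $n$ be large, and set $\kappa:=\lceil4/\varepsilon\rceil$ and $x_i:=(1+\varepsilon)i/n$. If $x_i>1-\varepsilon$, row $i$ forms one class. Otherwise, let

$$d_i:=\left\lceil\frac{(1+\varepsilon)\ln n}{\ln(1/x_i)}\right\rceil+\kappa=O(\ln n).$$

Split row $i$ into $\lfloor n/d_i\rfloor$ classes with at least $d_i$ edges each, and permute its columns uniformly at random, independently of the other rows.

Suppose that some choice of one class per row violates Hall's condition on a set $I$ of $s$ rows. None of these rows is unsplit, and there is a set $Y$ of $s$ columns that contains a class of each row in $I$.

We bound the probability of this event for fixed $I$ and $Y$. If $i\in I$ and $x_i\ge s/n$, then $Y$ contains a class of row $i$ with probability at most

$$n\,(s/n)^{d_i}\le n\,x_i^{(1+\varepsilon)\ln n/\ln(1/x_i)}\,(s/n)^\kappa=n^{-\varepsilon}(s/n)^\kappa .$$

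At most $s/(1+\varepsilon)$ rows have $x_i<s/n$, so this estimate applies to at least $\varepsilon s/2$ rows of $I$. Hence Hall's condition fails for some choice with probability at most

$$\sum_{s=1}^n\binom ns^2n^{-\varepsilon^2s/2}\Big(\frac sn\Big)^{2s}\le\sum_{s\ge1}\big(\mathrm e^2n^{-\varepsilon^2/2}\big)^s=o(1).$$

For $\varepsilon\le x_i\le1-\varepsilon$, we have $d_i=(1+\varepsilon+o(1))\ln n/\ln(1/x_i)$ uniformly in $i$. The number of classes is therefore at least

$$(1-o(1))\,\frac{n^2}{(1+\varepsilon)^2\ln n}\int_\varepsilon^{1-\varepsilon}\ln\frac1x\,dx .$$

The integral tends to one as $\varepsilon\to0$, and the claim follows. □

### 3.2 A Matching Upper Bound

In a matroid cost structure, no class contains two disjoint edges. Each class is thus a star. We fix its *center*, choosing either end if it is a single edge. Let $Z$ be the set of vertices that are centers of at least two classes. At most $2n$ classes have their center outside $Z$. The next lemma shows that the other classes form a partition matroid.

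**Lemma 2** *In a matroid cost structure on $K_{n,n}$, every choice of one class with center $v$ for each $v\in Z$ is an independent set.*

*Proof* For $Z'\subseteq Z$, let $S(Z')$ be the set of all classes with center in $Z'$. Classes with the same center are parallel by (2). Hence each choice of one class per vertex of $Z'$ has rank $\rho(S(Z'))$.

Suppose that $Z'$ is inclusion-wise minimal with $k:=\rho(S(Z'))<|Z'|$. Then $k=|Z'|-1\ge1$, and $\rho(S(Z'\setminus\{w\}))=k$ for every vertex $w$, whether or not $w\in Z'$.

Let $X$ be a vertex cover of $E(S(Z'))$ with $|X|=k$, and take $w\in X$. Each $v\in Z'\setminus\{w\}$ is the center of two classes, at most one of which contains an edge $vw$. We can thus choose, for each such $v$, a class with center $v$ that does not touch $w$. The chosen classes have rank $k$ but are covered by $X\setminus\{w\}$. This contradicts (2). □

Next, we count the classes centered on one side. Set

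$$L:=\ln n-4\ln\ln n,\qquad g(a,b):=ab\Big(1+\ln\frac ba\Big),\qquad g(0,b):=0 .$$

**Lemma 3** *Let $n$ be sufficiently large, and let*

- *a set $W$ with $b\le n$ elements and*
- *families $\mathcal A_1,\dots,\mathcal A_a$, each consisting of at least one and of pairwise disjoint subsets of $W$,*

*be given. If every choice of one set per family has a system of distinct representatives, then*

$$\sum_{i=1}^a|\mathcal A_i|\le\frac{g(a,b)}L+\frac{an}{\ln^2n}+n .$$

*Proof* The assumption implies that $a\le b$ and that all sets are non-empty. Write $m_i:=|\mathcal A_i|$ and assume $n\ge m_1\ge\dots\ge m_a$.

Consider $i\ge2$ with $m_i\ge n/\ln^2n$. Form $Y\subseteq W$ by including each element independently with probability $x:=(i-1)/b$. By Markov's inequality, $|Y|\le i-1$ holds with probability at least $1/i$. In this case, one of $\mathcal A_1,\dots,\mathcal A_i$ has no member inside $Y$.

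For $j\le i$, the members of $\mathcal A_j$ are disjoint and have average size at most $b/m_j$. By convexity, none of them lies inside $Y$ with probability

$$\prod_{A\in\mathcal A_j}\big(1-x^{|A|}\big)\le\exp\big(-m_jx^{b/m_j}\big)\le\exp\big(-m_ix^{b/m_i}\big).$$

Therefore $1/i\le i\exp(-m_ix^{b/m_i})$, and so $m_ix^{b/m_i}\le2\ln n$. Taking logarithms,

$$\frac b{m_i}\ln\frac b{i-1}\ge\ln\frac{m_i}{2\ln n}\ge L .$$

It follows that every $i\ge2$ satisfies

$$m_i\le\frac n{\ln^2n}+\frac bL\ln\frac b{i-1}.$$

We sum over $i$ and use $\sum_{j=1}^{a-1}\ln(b/j)\le\int_0^a\ln(b/z)\,dz=g(a,b)/b$. □

**Theorem 2** *For sufficiently large $n$, every matroid cost structure on $K_{n,n}$ has size at most*

$$\frac{n^2}{\ln n-4\ln\ln n}+\frac{n^2}{\ln^2n}+4n .$$

*Proof* Let $Z$ consist of $a$ rows and $a'$ columns. By Lemma 2, for each choice of one class per vertex of $Z$, some matching contains one edge of every chosen class. Each vertex of $Z$ is covered by the edge of its own class. Hence the rows in $Z$ are matched to columns outside $Z$, and vice versa. In particular, $a+a'\le n$.

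Lemma 3 now applies to the classes centered at rows of $Z$, restricted to the $n-a'$ columns outside $Z$. It applies symmetrically to the classes centered at columns of $Z$. Adding the at most $2n$ remaining classes, we get

$$|\mathcal P|\le\frac{g(a,n-a')+g(a',n-a)}L+\frac{n^2}{\ln^2n}+4n .$$

It remains to show that the numerator is at most $n^2$. Put $\alpha:=a/n$, $\alpha':=a'/n$ and $\sigma:=1-\alpha-\alpha'\ge0$. The inequality $\ln y\le(y-1)/\sqrt y$ for $y\ge1$, applied to $y=(1-\alpha')/\alpha$, gives

$$g(a,n-a')/n^2\le\alpha(1-\alpha')+\sigma\sqrt{\alpha(1-\alpha')}.$$

This also holds for $\alpha=0$. By the Cauchy–Schwarz inequality, $\sqrt{\alpha(1-\alpha')}+\sqrt{(1-\alpha)\alpha'}\le1$. Adding the symmetric estimate, we obtain

$$\frac{g(a,n-a')+g(a',n-a)}{n^2}\le\alpha+\alpha'-2\alpha\alpha'+\sigma\le1 .\qquad\square$$

Theorems 1 and 2 together answer our question for matroid cost structures.

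**Corollary 1** *The maximum size of a matroid cost structure on $K_{n,n}$ is $(1+o(1))\,n^2/\ln n$.*

## 4 Universal Cost Structures for Assignment Problems

The classes of a universal cost structure need not be stars, so Lemma 2 is no longer available. In this section, we use nothing but (2) and the submodularity of $\rho$.

The idea is to compare two random sets of small classes. An independent sample has almost full rank. The classes covered by a random vertex set $Y$ have rank at most $|Y|$. We show that the second set nevertheless has a rank comparable to that of the first.

For a set $S$ of classes, let $S_t$ contain each member of $S$ independently with probability $t$. Let $S[Y]$ consist of the classes in $S$ for which $Y$ is a vertex cover, and let $V(C)$ be the set of vertices touched by class $C$.

The first lemma compares the two samples on small sets of classes. Its proof combines Lindeberg's replacement method with dependency neighborhoods as in Arratia et al. [1].

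**Lemma 4** *Let $n$ be sufficiently large, and let*

- *numbers $1\le d\le\ln n$, $0<t\le n^{-0.95}$ and $0<x<1$ with $x^{2d}\ge n^{-0.01}$,*
- *a set $B$ of at most $n$ classes with at most $d$ edges each, and*
- *a non-increasing function $\psi:2^B\to[0,H]$*

*be given. If $Y$ contains each vertex independently with probability $x$, then*

$$\mathbb E\,\psi(B[Y])\le\mathbb E\,\psi(B_t)+Hn^{-0.1}.$$

*Proof* Let $\Phi$ be the set of vertices touched by more than $n^{0.7}$ classes of $B$. Then $|\Phi|\le2dn^{0.3}$. Let $B'$ consist of the classes of $B$ that have no edge with both ends in $\Phi$. Since classes are edge-disjoint, $|B\setminus B'|\le|\Phi|^2\le4d^2n^{0.6}$.

For $C\in B'$, the set $Q(C):=V(C)\setminus\Phi$ is a vertex cover of $C$. Call distinct classes $C,C'\in B'$ *neighbors* if $Q(C)\cap Q(C')\neq\emptyset$. A class has at most $2dn^{0.7}$ neighbors.

For $C\in B'$, take Bernoulli variables $\xi_C$ and $J_C$ with means

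$$\mathbb E\,\xi_C=t\,x^{-|Q(C)|}\le n^{-0.94},\qquad\mathbb E\,J_C=t,$$

all independent of each other and of $Y$. Set $I_C:=\xi_C$ if $Q(C)\subseteq Y$ and $I_C:=0$ otherwise. Then $\mathbb E\,I_C=t$, and the classes with $I_C=1$ belong to $B[Y]$.

We replace the variables $I_C$ by $J_C$, one at a time, and follow the expected value of $\psi$ on the set of selected classes. Consider the replacement for $C$. Let $A$ be the set of the other classes selected by the current variables, and let $A^\circ$ arise from $A$ by removing the neighbors of $C$. With $\Delta(A):=\psi(A+C)-\psi(A)\in[-H,0]$, the expected value changes by

$$\mathbb E\,[(J_C-I_C)\Delta(A)]=\mathbb E\,[(J_C-I_C)(\Delta(A)-\Delta(A^\circ))],$$

because $A^\circ$ is independent of $(I_C,J_C)$.

The current variable of a neighbor $C'$ is bounded by $\xi_{C'}$ or equal to $J_{C'}$. Both are independent of $(I_C,J_C)$ and have mean at most $n^{-0.94}$. The change is therefore at most $H\cdot2t\cdot2dn^{0.7}\cdot n^{-0.94}$ in absolute value. Summing over $B'$ and using the monotonicity of $\psi$, we get

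$$\mathbb E\,\psi(B[Y])\le\mathbb E\,\psi(B'_t)+4dHn^{-0.19}.$$

Finally, $B_t\not\subseteq B'$ has probability at most $t\,|B\setminus B'|\le4d^2n^{-0.35}$. For large $n$, the two errors add up to at most $Hn^{-0.1}$. □

We now show that, apart from few exceptions, the small classes have small rank. Step 1 of the proof is a version of the sampling lemma of Karger, Klein and Tarjan [9].

**Lemma 5** *Let $n$ be sufficiently large, and let*

- *a cost structure on $K_{n,n}$ with submodular rank function and*
- *a number $d$ with $1\le d\le(\ln n)/200$*

*be given. Set $x:=n^{-1/(200d)}$. Then there is a set of classes of rank at most $3xn$ that contains all but at most $n^{1.995}$ of the classes with at most $d$ edges.*

*Proof* Let $\mathcal L$ be the set of classes with at most $d$ edges, and put $D:=n^{0.995}$. Choose $S\subseteq\mathcal L$ maximizing $|S|-D\rho(S)$. Comparing $S$ with $\mathcal L$ gives $|\mathcal L\setminus S|\le Dn$. We have to show that $k:=\rho(S)\le3xn$, and may assume $k\ge1$.

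For $T\subseteq S$, define $\varphi_T(t):=\mathbb E\,\rho(T_t)$. We use the formula (see Appendix)

$$\varphi_T'(t)=\sum_{C\in T}\mathbb E\,\rho(C\mid T_t-C),\qquad t\,\varphi_T'(t)\le\varphi_T(t). \tag{3}$$

*Step 1: An independent sample has almost full rank.* Let $T\subseteq S$. The classes $C\in S$ with $\rho(C\mid T)=0$ form a set of rank $\rho(T)$. Comparing $S$ with this set, we find

$$D\,(k-\rho(T))\le\sum_{C\in S}\rho(C\mid T).$$

For $T=S_t$, the right-hand side has expectation at most $\varphi_S'(t)\le k/t$. Hence

$$\varphi_S(t)\ge k\,(1-n^{-0.005})\qquad\text{for all }t\ge n^{-0.99}. \tag{4}$$

*Step 2: Splitting $S$ into small blocks.* Let $X$ be a vertex cover of $E(S)$ with $|X|=k$. For an ordering $v_1,\dots,v_k$ of $X$, put

$$S^j:=\{C\in S:V(C)\cap X\subseteq\{v_1,\dots,v_j\}\},\qquad B^j:=S^j\setminus S^{j-1}.$$

Then $S^0=\emptyset$, $S^k=S$, and $\rho(S^j)\le j$ by (2). All classes in $B^j$ touch $v_j$, so $|B^j|\le n$. Define

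$$\beta(t):=t\sum_{j=1}^k\sum_{C\in B^j}\mathbb E\,\rho(C\mid S^j_t-C).$$

Choose the ordering uniformly at random. The set $\{v_1,\dots,v_j\}$ determines $S^j$. Given this set, a class $C\in S^j$ lies in $B^j$ with probability $|V(C)\cap X|/j\le2d/j$. By (3), the average of $\int_0^1\beta(t)\,dt/t$ over all orderings is at most the average of

$$\sum_{j=1}^k\frac{2d}j\int_0^1\varphi_{S^j}'(t)\,dt=\sum_{j=1}^k\frac{2d}j\,\rho(S^j)\le2dk .$$

The interval $[n^{-0.99},n^{-0.95}]$ has measure $0.04\ln n$ with respect to $dt/t$. We can thus fix an ordering and a number $t$ in this interval with

$$\beta(t)\le\frac{50\,dk}{\ln n}\le\frac k4 . \tag{5}$$

*Step 3: Comparing the samples block by block.* Let $Y$ contain each of the $2n$ vertices independently with probability $x$, and let $T:=S_t$ be independent of $Y$. We add the sets $T\cap B^1,\dots,T\cap B^k$ to $S[Y]$ in this order. Submodularity gives

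$$\rho(T)\le\rho(S[Y])+\sum_{j=1}^k\ \sum_{C\in T\cap B^j}\rho\big(C\mid B^j[Y]\cup(T\cap S^{j-1})\big). \tag{6}$$

For $A\subseteq B^j$, let

$$\psi_j(A):=t\sum_{C\in B^j}\mathbb E\,\rho(C\mid A\cup S^{j-1}_t).$$

This function is non-increasing, and its values lie between $0$ and $tnd\le dn^{0.05}$. The sets $T\cap B^j$, $T\cap S^{j-1}$ and $Y$ are independent, so the $j$th inner sum in (6) has expectation $\mathbb E\,\psi_j(B^j[Y])$. Since $x^{2d}=n^{-0.01}$, Lemma 4 bounds this by $\mathbb E\,\psi_j(B^j_t)+dn^{-0.05}$. Moreover,

$$\sum_{j=1}^k\mathbb E\,\psi_j(B^j_t)=t\sum_{j=1}^k\sum_{C\in B^j}\mathbb E\,\rho(C\mid S^j_t)\le\beta(t).$$

By (2), we have $\mathbb E\,\rho(S[Y])\le\mathbb E\,|Y|=2xn$. Taking expectations in (6) and inserting (4) and (5), we arrive at

$$k\,(1-n^{-0.005})\le2xn+\frac k4+kd\,n^{-0.05}.$$

For large $n$, this implies $k\le3xn$. □

**Theorem 3** *For sufficiently large $n$, every cost structure on $K_{n,n}$ with submodular rank function has size at most $1200\,n^2/\ln n$.*

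*Proof* Put $d_j:=2^{-j}(\ln n)/200$. At most $200\,n^2/\ln n$ classes have more than $d_0$ edges. Each of the other classes has more than $d_j/2$ and at most $d_j$ edges for some $j\ge0$ with $d_j\ge1$.

For $d=d_j$, Lemma 5 has $x=\exp(-2^j)$. By (2), the set it provides contains at most $3\exp(-2^j)\,n^2$ edges. The number of classes in the $j$th size range is therefore at most

$$\frac{6\exp(-2^j)\,n^2}{d_j}+n^{1.995}=1200\cdot2^j\exp(-2^j)\,\frac{n^2}{\ln n}+n^{1.995}.$$

There are $O(\ln\ln n)$ ranges, and $\sum_{j\ge0}2^j\exp(-2^j)<3/4$. In total, we have at most $(1100+o(1))\,n^2/\ln n$ classes. □

The proof of Lemma 1(c) uses only the costs $1$, $2$ and $3$. Together with Theorems 1 and 3, this gives the following result.

**Corollary 2** *The maximum size of a universal cost structure on $K_{n,n}$ is $\Theta(n^2/\log n)$. For sufficiently large $n$, every cost structure with more than $1200\,n^2/\ln n$ classes has compatible costs in $\{1,2,3\}$ for which no assignment is optimal for all non-negative weight vectors.*

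## 5 Shortest Paths in Lattice Graphs

As in [13], a *lattice graph* consists of the lattice points between two non-crossing north-east paths from $(0,0)$ to $(m_1,m_2)$, together with the unit steps east and north that join these points. Now $\mathcal F$ is the set of directed paths from $(0,0)$ to $(m_1,m_2)$, all of which have length $\ell:=m_1+m_2$.

Whenever two vertices satisfy $v\le w$ component-wise, the graph contains a directed path from $v$ to $w$. To see this, take any north-east path between them and truncate it at the two boundary paths.

For the full rectangle with $m_1,m_2\ge1$, the structure of [13, Theorem 8] has $\ell$ classes of vertical edges and $m_1$ classes of horizontal edges. Its dual version has $\ell+m_2$ classes. The following example does slightly better when $m_1,m_2\ge2$.

*Example 2* In the full rectangle, let $A$ be the set of points with first coordinate less than $m_1$ and second coordinate less than $m_2$. Exactly $\ell$ edges leave $A$, and each path uses one of them. We make each of these edges a class.

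For $i=1,\dots,\ell-1$, a further class consists of the edges inside $A$ that occur in step $i$ of a path and the edges outside $A$ that occur in step $i+1$. Each path meets each of these classes exactly once. We obtain a matroid cost structure of size $2\ell-1$, whose matroid has $\ell$ parallel elements and $\ell-1$ coloops.

Although a lattice graph may have about $\ell^2/2$ edges, no universal cost structure is much larger than this one. The reason is that a set of edges of small rank has few subsets lying on a common path. We count them using the level decomposition of Mirsky [10]. The subsequent first-moment argument follows the one for increasing subsequences (see Hammersley [8]).

**Lemma 6** *Let $S$ be a set of classes of rank $k$ in a lattice graph, and let $1\le q\le\ell$. At most $(4\mathrm ek\ell/q)^q$ ordered $q$-tuples of distinct edges of $E(S)$ lie on a common path.*

*Proof* The *level* of $e\in E(S)$ is the maximum number of edges of $E(S)$ on a directed path ending with $e$. Levels lie in $\{1,\dots,k\}$ and increase strictly along paths. The *offset* of an edge is the first coordinate of its midpoint minus the second.

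The edges of the plane lattice with a given offset form a north-east staircase. Any two of them that belong to the graph thus lie on a common path. Consequently, an edge of $E(S)$ is determined by its level and its offset.

On a path in $\mathcal F$, the first edge has offset $\pm1/2$, and the offsets of consecutive edges differ by at most one. Let $u_1,\dots,u_q$ be the offsets of $q$ edges in the order of the path, and set $u_0:=1/2$. The absolute values of the integers $u_i-u_{i-1}$ add up to at most $\ell$. This leaves at most

$$2^q\binom{\ell+q}q\le(4\mathrm e\ell/q)^q$$

sequences of offsets. The levels and the order of the tuple can be chosen in at most $\binom kq\,q!\le k^q$ ways. □

**Theorem 4** *Let*

- *a lattice graph with paths of length $\ell\ge1$ and*
- *a universal cost structure $\mathcal P$ on it*

*be given, and set $h:=1+\lfloor\log_2\max_{C\in\mathcal P}\rho(\{C\})\rfloor$. Then*

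$$|\mathcal P|\le174\,h^2\,\ell\,(1+\log_2\ell).$$

*Proof* Put $K:=64\mathrm e\,h^2\ell\le174\,h^2\ell$. We claim that every $S\subseteq\mathcal P$ of rank $k\ge1$ has a subset $T$ with $\rho(T)<k/2$ and $|S\setminus T|\le K$. Starting from $\mathcal P$, we then reach the empty set after at most $1+\log_2\ell$ applications of the claim, which proves the theorem.

Suppose that the claim fails for $S$. For each $T\subseteq S$ with $\rho(T)<k/2$, more than $K$ classes $C\in S$ have $\rho(C\mid T)\ge1$, since the other classes of $S$ form a set of rank $\rho(T)$. Hence there is a *type* $j\in\{0,\dots,h-1\}$ such that at least $K/h$ classes $C\in S$ satisfy

$$2^j\le\rho(C\mid T)<2^{j+1}.$$

Start with $T=\emptyset$. As long as $\rho(T)<k/2$, take the smallest such type and add one of the corresponding classes to $T$, chosen uniformly at random. In every run of this process, the steps of some type $j$ increase the rank by at least $k/(2h)$ in total. The run then has at least $q_j$ steps of type $j$, where

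$$z_j:=\frac k{2^{j+2}h},\qquad q_j:=\lceil z_j\rceil\le\ell .$$

If $\pi_j$ denotes the probability of at least $q_j$ steps of type $j$, it follows that $\sum_j\pi_j\ge1$.

Fix $j$ and write $q:=q_j$. A given sequence $(C_1,\dots,C_q)$ is the sequence of the first $q$ classes added in steps of type $j$ with probability at most $(h/K)^q$. Suppose that it occurs in some run. Applying Lemma 1(b) to the chain of sets $T$ in this run, we obtain a path with at least $2^j$ edges in each $C_i$. At least $2^{jq}$ tuples in $C_1\times\dots\times C_q$ thus lie on a common path. Different sequences give different tuples, so Lemma 6 yields

$$\pi_j\le\Big(\frac hK\Big)^q\,2^{-jq}\Big(\frac{4\mathrm ek\ell}q\Big)^q=\Big(\frac{z_j}{4q_j}\Big)^{q_j}.$$

The numbers $z_j$ form a geometric sequence with ratio $1/2$. The types with $z_j\le1$ therefore contribute at most $\sum z_j/4\le1/2$. For the types with $z_j>1$, the $q_j$ are distinct integers greater than one, so these contribute at most $\sum_{q\ge2}4^{-q}=1/12$. Hence $\sum_j\pi_j<1$, a contradiction. □

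We always have $h\le1+\log_2\ell$, and $h=1$ for matroid cost structures.

**Corollary 3** *On lattice graphs with paths of length $\ell$, matroid cost structures have size $O(\ell\log\ell)$, and universal cost structures have size $O(\ell\log^3\ell)$.*

## 6 Conclusions and Further Remarks

We have measured how much freedom the costs can keep when an assignment or lattice path problem is made greedily solvable by equalities. For rectangular lattice graphs, the diagonal cost structure of [13] is optimal up to logarithmic factors. For $K_{n,n}$, the number of free parameters of a matroid cost structure can be raised from $n$ to $(1+o(1))\,n^2/\ln n$, and this is best possible.

The completeness of the bipartite graph is essential for the upper bounds. Start with $K_{p,p}$, add $p-1$ columns adjacent to all original rows, and add $p-1$ rows adjacent to all original columns. Every perfect matching uses exactly one original edge, and every original edge can be used. The single original edges and the stars at the new vertices thus form a matroid cost structure with more than $n^2/4$ classes, where $n=2p-1$.

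Three questions remain open.

- For universal cost structures on $K_{n,n}$, we have determined only the order of magnitude. We do not know whether the constant $1200$ in Theorem 3 can be replaced by $1+o(1)$.
- The construction in Theorem 1 is random. We have no explicit structure of size $\Omega(n^2/\log n)$.
- For lattice graphs, we have not closed the logarithmic gap. We know no matroid cost structure with more than $2\ell-1$ classes.

## Appendix

**Matchings.** By *Hall's theorem*, a finite family of sets has a system of distinct representatives if and only if any $s$ of the sets have at least $s$ elements in their union. By *König's theorem*, the maximum size of a matching in a bipartite graph equals the minimum size of a vertex cover.

**Matroids.** An integer-valued, monotone, submodular function $\rho$ with $0\le\rho(S)\le|S|$ is the rank function of a matroid (see Oxley [11]). *Gale's theorem* [7] states that the sorted cost vector of a base found by the greedy algorithm is component-wise at most that of any other base.

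**Submodular functions.** Let $\rho$ be monotone and submodular with $\rho(\emptyset)=0$. Then $\rho(C\mid T)$ is non-increasing in $T$. Adding elements one at a time gives

$$\rho(T\cup T')\le\rho(T)+\sum_{C\in T'}\rho(C\mid T)\qquad\text{and}\qquad\sum_{C\in T}\rho(C\mid T-C)\le\rho(T).$$

By the first inequality, adding to $T$ any set of elements $C$ with $\rho(C\mid T)=0$ does not change the rank.

The expected rank of a random subset is multilinear in the inclusion probabilities. Differentiating it gives the identity in (3). Since $T_t-C$ is independent of the event $C\in T_t$, we also have

$$t\,\varphi_T'(t)=\mathbb E\sum_{C\in T_t}\rho(C\mid T_t-C)\le\varphi_T(t),$$

which is the inequality in (3).
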